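# The Exact Stability Modulus of the Latent Deformation Model and Fréchet Mean Estimation without Shape Conditions

Claude

*Autonomous unpublished manuscript*

## 1 Setup and Motivation

Let $\mathcal T=[0,1]$, let $\|\cdot\|$ be the uniform norm, and let $\mathcal W$ be the group of increasing homeomorphisms of $\mathcal T$. In the latent deformation model (LDM) of Carroll and Müller (2023), component $j$ of subject $i$ is

$$X_{ij}=A_{ij}\,(\lambda\circ\Psi_j\circ H_i),\qquad i=1,\dots,n,\quad j=1,\dots,p.\tag{1}$$

The latent curve $\lambda$ and the deformations $\Psi_j\in\mathcal W$ are fixed. The amplitudes $A_{ij}>0$ and the deformations $H_i\in\mathcal W$ are random. The time scale is determined by

$$\frac1p\sum_{j=1}^p\Psi_j^{-1}=\mathrm{id},\tag{2}$$

$$E\,H_i^{-1}=\mathrm{id}.\tag{3}$$

We call a tuple $\Psi\in\mathcal W^p$ *standardized* if it satisfies (2). The curves $\gamma_j=\lambda\circ\Psi_j$ are the component tempos.

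Carroll (2026) recovers $\lambda$ from estimates $\hat\gamma_j$ of the tempos by a centered Fréchet mean $\hat\lambda_F$, computed to a tolerance $\rho$. His analysis involves the following conditions, whose labels we keep.

(L1) The curve $\lambda$ belongs to $C^2(\mathcal T)$ and is not constant on any nondegenerate interval.

(L3) The critical points of $\lambda$ are finite in number, and $\lambda''$ vanishes at none of them.

(D) Every $\Psi_j^{-1}$ is $L$-Lipschitz.

With $\varepsilon=\max_j\|\hat\gamma_j-\gamma_j\|$, his main theorem states that

$$\|\hat\lambda_F-\lambda\|\le(1+\sqrt p)\,\{1+2C_\lambda L(1+\|\lambda''\|L/2)\}\,(\varepsilon+\rho),\tag{4}$$

where $C_\lambda$ depends on the number of critical points and on the curvature at them. For curves observed with noise at $m$ time points, Theorem 1 of Carroll and Müller (2023) gives, under (L1) and their amplitude and smoothing assumptions,

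$$\varepsilon=\mathcal O_P(R_n),\qquad R_n=n^{-1/2}+m^{-(1-\delta)/6}+\eta_1^{1/2}.\tag{5}$$

Here $\delta>0$ is arbitrarily small and $\eta_1$ is a penalty parameter. By (4), $\hat\lambda_F$ inherits this rate, which reaches $n^{-1/2}$ only when $m$ grows faster than $n^3$.

In this note we determine exactly how far the latent curve can move when the tempos are perturbed, for every continuous $\lambda$. This has three consequences.

- The estimator is stable at every continuous $\lambda$, uniformly in $p$ and $\Psi$. If $\lambda$ is piecewise monotone, the right side of (4) can be replaced by $12\varepsilon+6\rho$ once $\varepsilon$ and $\rho$ are small.
- We obtain a necessary and sufficient condition on $\lambda$ for a linear bound that is uniform in $p$ and $\Psi$. Under (L1) alone the linear bound can fail, and the best exponent of $\varepsilon$ is $2/3$.
- Suppose the normalized curves lie in a Hölder ball, the amplitudes are bounded below, and the errors are Gaussian on a regular design. Then the estimator applied to all $np$ smoothed curves is minimax up to a factor $m^{o(1)}$, for fixed $p$ and $n$ at most polynomial in $m$. For smoothness two its rate is $n^{-1/2}+m^{-4/15}$ up to a logarithm, with no condition on critical points.

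Averaging modulo warping and then centering is the scheme of Srivastava et al. (2011) for the Fisher–Rao metric. Chabassier et al. (2026) study its population version. Dupuy et al. (2011) and Chakraborty and Panaretos (2021) recover templates through monotonizing transforms, which requires restrictions on the turning or critical points. Bigot and Gendre (2013) prove minimax properties of Fréchet means when the deformations are shifts. For the LDM, Arribas-Gil and López-Pintado (2026) prove consistency of a depth-based estimator under symmetry assumptions. The closest earlier stability result that we know of is (4).

We recall the estimator in Section 2, state the results in Section 3, and prove them in Section 4.

## 2 The Fréchet Mean Estimator

For $f,g\in C(\mathcal T)$ put $d(f,g)=\inf_{\varphi\in\mathcal W}\|f\circ\varphi-g\|$. Composition with an element of $\mathcal W$ preserves the uniform norm, so $d$ is a pseudometric, and $d(\gamma_j,\lambda)=0$. Given continuous curves $\hat\gamma_1,\dots,\hat\gamma_p$, let $\hat V(\mu)=p^{-1}\sum_jd^2(\hat\gamma_j,\mu)$. The Fréchet mean estimator (FME) of Carroll (2026) with tolerance $\rho\ge0$ is any output of the following procedure.

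Step 1. (Template) Take $\hat\mu\in C(\mathcal T)$ with $\hat V(\hat\mu)\le\inf\hat V+\rho^2$.

Step 2. (Alignment) Take $\hat\varphi_j\in\mathcal W$ with $\|\hat\gamma_j\circ\hat\varphi_j-\hat\mu\|\le d(\hat\gamma_j,\hat\mu)+\rho$.

Step 3. (Centering) Return $\hat\lambda_F=\hat\mu\circ\bar\varphi^{-1}$, where $\bar\varphi=p^{-1}\sum_j\hat\varphi_j$.

For $\rho>0$ the choices can be made measurably, by taking the first admissible elements of fixed countable dense sets.

Our bounds do not depend on the number of input curves. We can therefore bypass the tempos and apply Steps 1–3 to all $np$ curves $\tilde X_{ij}/\|\tilde X_{ij}\|$, where $\tilde X_{ij}$ is a smoothed version of the data on $X_{ij}$. We call the result the *pooled FME* and denote it by $\hat\lambda_P$.

To specify the smoother, suppose the data are observed at $0=t_1<\dots<t_m=1$. For a smoothness index $\alpha\ge1$ put

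$$r=\lceil\alpha\rceil-1,\qquad \varepsilon_m=\Big(\frac{\log(npm)}{m}\Big)^{\alpha/(2\alpha+1)},\qquad k_m=\lceil m\,\varepsilon_m^{1/\alpha}\rceil .$$

For each $s$, take a block of $(r+1)k_m$ consecutive design points that contains $t_s$. Split it into $k_m$ groups of $r+1$ points according to the index modulo $k_m$. Interpolate the data in each group by a polynomial of degree at most $r$, and let $\tilde X_{ij}(t_s)$ be the average of these polynomials at $t_s$. Between design points, $\tilde X_{ij}$ is linear.

## 3 Results

For $\lambda\in C(\mathcal T)$ and $\delta\ge0$, define the *slip modulus*

$$\omega_\lambda(\delta)=\sup\ \operatorname{dist}\big(\lambda(s),\ \operatorname{conv}\{\lambda(t),\lambda(g(t))\}\big),\tag{6}$$

where the supremum runs over $g\in\mathcal W$ with $\|\lambda\circ g-\lambda\|\le\delta$ and over $t\le s\le g(t)$. It is the height of the largest peak or valley that a warp can carry a point across while changing the curve by at most $\delta$. It is nondecreasing in $\delta$. Conjugating $g$ shows that $\omega_{\lambda\circ\varphi}=\omega_\lambda$ for all $\varphi\in\mathcal W$.

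**Main idea.** Suppose two standardized models have nearly the same tempos. By (2), the components cannot all be displaced in the same direction at a given time. The error in the latent curve is therefore confined to what $\lambda$ does between two nearly equivalent alignments, which is what (6) measures. Next, if $g$ carries a point across a peak of height $h$, then iterating $g$ produces about $2h/\delta$ alternating rises and falls. A curve with few oscillations, or a smooth curve, has room for these only if $h$ is small. Finally, a long train of slowly changing oscillations can be shifted by one period without being detected in noise. This gives the statistical lower bound.

Write $N(f)$ for the least number of intervals in a partition of $\mathcal T$ on each of which $f$ is weakly monotone, with $N(f)=\infty$ if there is no such partition. When $N(\lambda)<\infty$, let $\Delta$ be the smallest absolute increment of $\lambda$ over the intervals of a minimal partition. For $\alpha\ge1$ and $B>0$, let $\mathcal H(\alpha,B)$ be the set of $f\in C^r(\mathcal T)$ with $|f^{(r)}(s)-f^{(r)}(t)|\le B|s-t|^{\alpha-r}$. Constants $C_\alpha$ depend only on $\alpha$. As in (4), the deterministic results impose no normalization on $\|\lambda\|$.

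**Lemma 1** (Size of the slip modulus)**.** *Let $\lambda\in C(\mathcal T)$ and $\delta\ge0$.*

*(a) If $k\ge0$ is an integer and $f\in C(\mathcal T)$ has $N(f)\le2k+1$, then $\omega_\lambda(\delta)\le k\delta+2\|\lambda-f\|$. In particular, $\omega_\lambda(\delta)\to\omega_\lambda(0)=0$ as $\delta\to0$, and $\omega_\lambda(\delta)\le\lfloor N(\lambda)/2\rfloor\delta$ if $N(\lambda)<\infty$.*

*(b) If $N(\lambda)<\infty$ and $2\delta<\Delta$, then $\omega_\lambda(\delta)\le\delta$.*

*(c) If $\lambda\in\mathcal H(\alpha,B)$, then $\omega_\lambda(\delta)\le C_\alpha\{\delta+B^{1/(\alpha+1)}\delta^{\alpha/(\alpha+1)}\}$.*

**Lemma 2** (Extremal curves)**.**

*(a) For every integer $k\ge1$ and every $\delta>0$ there is $\lambda\in C^\infty(\mathcal T)$ with $N(\lambda)=2k$, $\omega_\lambda(\delta)=k\delta$ and $\lambda\in\mathcal H(\alpha,C_\alpha k^{\alpha+1}\delta)$.*

*(b) There is a curve satisfying (L1) for which $\limsup_{\delta\to0}\omega_\lambda(\delta)/\delta^\beta=\infty$ for every $\beta>2/3$.*

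Lemma 2(a) shows that the factor $\lfloor N(\lambda)/2\rfloor$ is exact. With $k$ of order $(B/\delta)^{1/(\alpha+1)}$, it also shows that the order in Lemma 1(c) is exact.

**Theorem 1** (Exact stability)**.** *For every $\lambda\in C(\mathcal T)$ and $\delta\ge0$,*

$$\sup\|\mu-\lambda\|=\delta+\omega_\lambda(2\delta),\tag{7}$$

*where the supremum runs over all $p\ge1$, all $\mu\in C(\mathcal T)$, and all standardized $\Psi,\Phi\in\mathcal W^p$ with $\max_j\|\mu\circ\Phi_j-\lambda\circ\Psi_j\|\le\delta$. If $\lambda$ is not constant on any interval of length $1/2$ and $\delta$ is small enough, then (7) also holds with any $p\ge2$ held fixed.*

**Theorem 2** (Deterministic bound)**.** *Let $\lambda$ and $\hat\gamma_1,\dots,\hat\gamma_p$ be continuous, let $\Psi$ be standardized, and suppose $\max_j\|\hat\gamma_j-\gamma_j\|\le\varepsilon$. Put $\delta_0=4\varepsilon+2\rho$. Every output of Steps 1–3 satisfies*

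$$\|\hat\lambda_F-\lambda\|\le\delta_0+\omega_\lambda(2\delta_0).\tag{8}$$

*The right side tends to zero with $\delta_0$. It is at most*

$$\begin{cases}(N(\lambda)+1)\,\delta_0&\text{if }N(\lambda)<\infty,\\ 3\delta_0&\text{if }N(\lambda)<\infty\text{ and }4\delta_0<\Delta,\\ C_\alpha\{\delta_0+B^{1/(\alpha+1)}\delta_0^{\alpha/(\alpha+1)}\}&\text{if some warped version of }\lambda\text{ lies in }\mathcal H(\alpha,B).\end{cases}$$

Neither $p$, nor the deformations, nor any lower bound on curvature enters, and flat stretches are allowed. Suppose (5) holds with $R_n\to0$ and $\rho=\mathcal O(R_n)$. Then the FME has error $\mathcal O_P(R_n^{2/3})$ under (L1) alone, and $\mathcal O_P(R_n)$ whenever $\lambda$ is piecewise monotone.

**Corollary 1** (Optimality)**.** *Fix $\lambda\in C(\mathcal T)$ and $\varepsilon>0$.*

*(a) The worst error of the FME with $\rho=0$, over all $p$, all standardized $\Psi$, all inputs within $\varepsilon$ of the tempos and all outputs, lies between $\varepsilon+\omega_\lambda(2\varepsilon)$ and $4\varepsilon+\omega_\lambda(8\varepsilon)$.*

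*(b) A bound $\|\hat\lambda_F-\lambda\|\le C(\varepsilon+\rho)$ with $C$ depending only on $\lambda$ holds if and only if $\omega_\lambda(\delta)=\mathcal O(\delta)$ as $\delta\to0$. For the curve of Lemma 2(b), no bound $C(\varepsilon+\rho)^\beta$ with $\beta>2/3$ holds, even with $p=2$ and (D) imposed with $L=2$.*

*(c) Let $c<\varepsilon+\omega_\lambda(4\varepsilon)/2$. There are two standardized models, one with latent curve $\lambda$, and inputs within $\varepsilon$ of the tempos of both, such that every estimator errs by more than $c$ under one of the two.*

For the statistical results we use the following model class and sampling scheme.

(M) For $N\in\{1,2,\dots,\infty\}$, the class $\mathcal P(\alpha,B,N)$ consists of the models (1)–(3) with i.i.d. subjects, $\|\lambda\|=1$ and $N(\lambda)\le N$, in which $A_{ij}\ge1$ and $\lambda\circ\Psi_j\circ H_i\in\mathcal H(\alpha,B)$ almost surely.

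(G) The data are $Y_{ijs}=X_{ij}(t_s)+\sigma\xi_{ijs}$, where $\sigma>0$ and the $\xi_{ijs}$ are i.i.d. standard normal and independent of the curves. The spacings $t_{s+1}-t_s$ lie in $[c_1/m,\,c_2/m]$ for fixed $c_1,c_2>0$.

The case $N=\infty$ places no condition on the shape of $\lambda$. Any other fixed positive lower bound on $A_{ij}$ can be absorbed into $\sigma$.

**Theorem 3** (Rate of convergence)**.** *Assume (G) and let $\alpha\ge1$. There is a constant $C$, depending only on $\alpha,B,\sigma,c_1,c_2$, such that if $0<\rho\le\varepsilon_m\le1/C$, then for every $N$,*

$$\sup_{\mathcal P(\alpha,B,N)}E\|\hat\lambda_P-\lambda\|\le C\Big\{n^{-1/2}+\min\big(N\varepsilon_m,\ \varepsilon_m^{\alpha/(\alpha+1)}\big)\Big\}.$$

The estimator does not use $N$, and $p$ may grow with $n$.

**Theorem 4** (Minimax lower bound)**.** *Assume (G), and fix $\alpha\ge1$, $B>0$, $p\ge1$, $Q\ge1$ and $\eta>0$. There is $c>0$ such that for all large $m$, all $n\le m^Q$ and all $2\le N\le\infty$,*

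$$\inf_{\hat\lambda}\sup_{\mathcal P(\alpha,B,N)}E\|\hat\lambda-\lambda\|\ge c\Big\{n^{-1/2}+m^{-\eta}\min\big(N\varepsilon_m,\ \varepsilon_m^{\alpha/(\alpha+1)}\big)\Big\}.$$

*The bound remains true over the subclass in which $A_{ij}=1$, $\Psi_j=\mathrm{id}$, the $H_i$ are $C^\infty$ diffeomorphisms, and $\lambda$ is $C^\infty$ and satisfies (L3).*

Theorems 3 and 4 differ by the factor $m^{-\eta}$. They determine the minimax exponents but not the exact order of the risk. The Hölder bound in (M) concerns the normalized observed curves. We make no claim about the smaller class in which the derivatives of $\lambda$ and of the deformations are separately and uniformly bounded.

**Corollary 2** (Sampling thresholds)**.** *Assume (G), let $\alpha=2$ and $0<\rho\le\varepsilon_m$, and fix $p$. The pooled FME has risk $\mathcal O(n^{-1/2})$ uniformly over $\mathcal P(2,B,\infty)$ if $m\ge n^{15/8}\log n$. No estimator has this property if $m\asymp n^a$ with $0<a<15/8$. For fixed finite $N\ge2$, both statements hold for $\mathcal P(2,B,N)$ with $5/4$ in place of $15/8$.*

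## 4 Proofs

Fix a strictly increasing $C^\infty$ bijection $S$ of $[0,1]$ whose derivatives of all orders vanish at both endpoints. The *smooth interpolant* of knots $(u_l,y_l)$ equals

$$y_l+(y_{l+1}-y_l)\,S\Big(\frac{u-u_l}{u_{l+1}-u_l}\Big)\qquad\text{for }u\in[u_l,u_{l+1}].$$

By scaling on each interval, and because all derivatives vanish at the knots, it belongs to

$$\mathcal H\Big(\alpha,\ C_\alpha\max_l\frac{|y_{l+1}-y_l|}{(u_{l+1}-u_l)^\alpha}\Big).\tag{9}$$

We call the distance in (6) the *excess* of $(g,t,s)$. If the excess $h$ is positive, then $0<t<s<g(t)<1$. After replacing $\lambda$ by $-\lambda$ if necessary, we then have

$$\lambda(s)=\max\{\lambda(t),\lambda(g(t))\}+h.\tag{10}$$

*Proof of Lemma 1.* (a) Let $\|\lambda\circ g-\lambda\|\le\delta$ and suppose (10) holds with $h>0$. For $i\in\mathbb Z$ put $z_{2i-1}=g^i(t)$ and $z_{2i}=g^i(s)$, where $g^i$ is the $i$th iterate. This sequence is strictly increasing, and $z_{l+2}=g(z_l)$. Let $x_l=(-1)^l\{\lambda(z_l)-\lambda(z_{l+1})\}$. Then $x_{-1},x_0\ge h$, and

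$$|x_{l+1}-x_l|=|\lambda(z_{l+2})-\lambda(z_l)|\le\delta .$$

Hence $x_l\ge h-k\delta$ for the $2k+2$ indices $-k-1\le l\le k$.

A function with at most $2k+1$ monotone pieces cannot have $2k+2$ consecutive increments of strictly alternating sign. So $(-1)^l\{f(z_l)-f(z_{l+1})\}\le0$ for one of these indices. For that index, $h-k\delta\le x_l\le2\|\lambda-f\|$, which is the claimed inequality.

Polynomials are dense in $C(\mathcal T)$ and piecewise monotone, which gives the limit. Taking $f=\lambda$ and $k=\lfloor N(\lambda)/2\rfloor$ gives the last assertion.

(b) Let $0=e_0<\dots<e_N=1$ be the minimal partition. By (a) we may assume $N\ge2$. Minimality then forces the directions of monotonicity to alternate. Let $\|\lambda\circ g-\lambda\|\le\delta$.

We show by downward induction that $g(e_i)<e_{i+1}$ for all $i<N$. This is clear for $i=N-1$. If it holds for $i+1$ and fails for $i$, then $g$ maps $[e_i,e_{i+1}]$ into $[e_{i+1},e_{i+2}]$. The increments of $\lambda$ and $\lambda\circ g$ over $[e_i,e_{i+1}]$ then have weakly opposite signs. This gives $\Delta\le2\delta$, a contradiction.

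It follows that an interval $(t,g(t))$ contains at most one $e_i$. If it contains none, the excess is zero. If it contains one, say a peak, then $e_i<g(t)<g(e_i)<e_{i+1}$, so

$$\lambda(g(t))\ge\lambda(g(e_i))\ge\lambda(e_i)-\delta.$$

On $[t,g(t)]$ the values of $\lambda$ lie between $\min\{\lambda(t),\lambda(g(t))\}$ and $\lambda(e_i)$. The excess is therefore at most $\delta$.

(c) By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), for each $k>r$ there is a polynomial $f$ of degree at most $k$ with $\|\lambda-f\|\le C_\alpha Bk^{-\alpha}$. For $\delta>0$, apply (a) with $k=r+1+\lfloor(B/\delta)^{1/(\alpha+1)}\rfloor$. The case $\delta=0$ is contained in (a). □

*Proof of Lemma 2.* (a) Put $u_l=1/2+l/(2k+6)$ for $|l|\le k+3$. Put $y_l=(-1)^l(k+\tfrac12-|l|)\delta/2$ for $|l|\le k$, and $y_l=y_k$ otherwise. The smooth interpolant $\lambda$ has $N(\lambda)=2k$, and (9) gives the Hölder bound.

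Let $g\in\mathcal W$ translate $[u_{-k-2},u_k]$ to the right by two knot spacings and be affine on the two remaining intervals. On those two intervals $\lambda\circ g=\lambda$. On the middle interval, each value of $\lambda\circ g-\lambda$ is a convex combination of differences $y_{l+2}-y_l$, and these have absolute value at most $\delta$. The excess of $(g,u_{-1},u_0)$ is $k\delta$. Lemma 1(a) gives the reverse inequality.

(b) For $i\ge1$ let $I_i=[2^{-i},2^{1-i}]$, $k_i=2^{i^2}$ and $\delta_i=8^{-i}k_i^{-3}$. On $I_i$ place the curve from (a) with parameters $(k_i,\delta_i)$, rescaled in time and with its endpoint value subtracted. It vanishes near the ends of $I_i$, and it and its first two derivatives are $\mathcal O(2^{-i})$. These pieces therefore define a function $f\in C^2(\mathcal T)$.

Choose $\phi\in C^2(\mathcal T)$ with $\phi'>0$ on $(0,1]$ and $0\le\phi\le\delta_i$ on $I_i$. On a given interval with rational endpoints, $f+c\phi$ is constant for at most one $c$. Hence $\lambda=f+c\phi$ satisfies (L1) for some $c\in(0,1)$. Using the warp from (a) on $I_i$ and the identity elsewhere, we get

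$$\omega_\lambda(2\delta_i)\ge(k_i-1)\delta_i\ge2^{-i-1}\delta_i^{2/3}=\delta_i^{2/3+o(1)}.\qquad\square$$

*Proof of Theorem 1.*

*Step (a): the upper bound.* Put $u_j=\Psi_j\circ\Phi_j^{-1}$, so that $\|\lambda\circ u_j-\mu\|\le\delta$. Fix $s\in\mathcal T$. Both tuples are standardized, so

$$\sum_j\Psi_j^{-1}(u_j(s))=\sum_j\Phi_j^{-1}(s)=\sum_j\Psi_j^{-1}(s).$$

Each $\Psi_j^{-1}$ is strictly increasing. Hence there are indices $j,k$ with $u_j(s)\le s\le u_k(s)$.

Let $t=u_j(s)$ and $g=u_k\circ u_j^{-1}$. Then $t\le s\le g(t)$ and

$$\|\lambda\circ g-\lambda\|=\|\lambda\circ u_k-\lambda\circ u_j\|\le2\delta.$$

So $\lambda(s)$ is within $\omega_\lambda(2\delta)$ of the interval with endpoints $\lambda(u_j(s))$ and $\lambda(u_k(s))$. Every point of that interval is within $\delta$ of $\mu(s)$. This proves that the supremum is at most $\delta+\omega_\lambda(2\delta)$.

*Step (b): extremal deformations.* If $\omega_\lambda(2\delta)=0$, equality is attained by $\mu=\lambda+\delta$ and $\Psi_j=\Phi_j=\mathrm{id}$. Otherwise take $(g,t,s)$ with $\|\lambda\circ g-\lambda\|\le2\delta$ satisfying (10) with $h>0$. Let $p$ be any integer with

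$$g(t)-t<1-1/p.\tag{11}$$

The open interval from $p\{g(t)-s\}$ to $p(1-s+t)$ has length greater than one. It therefore contains an integer $q$, and $0<q<p$. Let $F$ be continuous and piecewise linear, with $F(0)=0$ and slopes

$$\frac{g(t)-s}{g(t)-t}\ \text{ on }[t,g(t)],\qquad\frac{q/p-\{g(t)-s\}}{1-\{g(t)-t\}}\ \text{ elsewhere}.$$

Both slopes lie in $(0,1)$, and $F(1)=q/p$. Define

$$\Psi_j^{-1}=\frac pqF,\quad u_j=\mathrm{id}\quad(j\le q),\qquad\quad\Psi_j^{-1}=\frac p{p-q}(\mathrm{id}-F),\quad u_j=g\quad(j>q).$$

Then $\Psi$ is standardized. The map $\kappa=p^{-1}\sum_j\Psi_j^{-1}\circ u_j\in\mathcal W$ satisfies $\kappa(t)=F(t)+g(t)-F(g(t))=s$.

*Step (c): the second model.* The curve $\mu_0=\max(\lambda,\lambda\circ g)-\delta$ is within $\delta$ of both $\lambda$ and $\lambda\circ g$. Put $\mu=\mu_0\circ\kappa^{-1}$ and $\Phi_j=\kappa\circ u_j^{-1}\circ\Psi_j$. By the definition of $\kappa$, the tuple $\Phi$ is standardized. Moreover

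$$\|\mu\circ\Phi_j-\lambda\circ\Psi_j\|=\|\mu_0-\lambda\circ u_j\|\le\delta,\qquad\lambda(s)-\mu(s)=\lambda(s)-\mu_0(t)=h+\delta .$$

Letting $h$ approach $\omega_\lambda(2\delta)$ proves (7).

*Step (d): fixed $p$.* Under the additional hypothesis, compactness gives a positive lower bound for the oscillation of $\lambda$ on intervals of length $1/2$. Its oscillation on $[t,g(t)]$ is at most $2\delta+2\omega_\lambda(2\delta)$, which tends to zero by Lemma 1(a). For small $\delta$ we therefore have $g(t)-t<1/2$, and (11) holds for every $p\ge2$. □

*Proof of Theorem 2.* As in Carroll (2026), the inequalities $d(\hat\gamma_j,\lambda)\le\varepsilon$ give $\hat V(\hat\mu)\le\varepsilon^2+\rho^2$. Hence $d(\hat\gamma_k,\hat\mu)\le\varepsilon+\rho$ for at least one $k$. Since $d(\hat\gamma_j,\hat\gamma_k)\le2\varepsilon$, we get $d(\hat\gamma_j,\hat\mu)\le3\varepsilon+\rho$ for all $j$. Step 2 then yields $\|\gamma_j\circ\hat\varphi_j-\hat\mu\|\le\delta_0$.

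The maps $\Phi_j=\bar\varphi\circ\hat\varphi_j^{-1}$ form a standardized tuple, and

$$\|\hat\lambda_F\circ\Phi_j-\lambda\circ\Psi_j\|=\|\hat\mu-\gamma_j\circ\hat\varphi_j\|\le\delta_0 .$$

Theorem 1 gives (8). The remaining assertions follow from Lemma 1 and the warping invariance of $\omega_\lambda$. □

*Proof of Corollary 1.* Take $(\mu,\Psi,\Phi)$ as in Theorem 1 with $\delta=\varepsilon$, and use the inputs $\hat\gamma_j=\mu\circ\Phi_j$. The choices $\hat\mu=\mu$ and $\hat\varphi_j=\Phi_j^{-1}$ are admissible with $\rho=0$, and they return $\mu$. Together with (7) and (8), this proves (a). Since $\omega_\lambda$ is bounded, it also proves the equivalence in (b).

For the curve of Lemma 2(b), Theorem 1 allows $p=2$ when $\varepsilon$ is small. In that case (2) and monotonicity force both $\Psi_j^{-1}$ to be $2$-Lipschitz. This completes (b).

For (c), apply Theorem 1 with $\delta=2\varepsilon$ to obtain $\|\mu-\lambda\|>2c$, and use the inputs $(\lambda\circ\Psi_j+\mu\circ\Phi_j)/2$. □

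*Proof of Theorem 3.* Write $G_{ij}=\Psi_j\circ H_i$ and $X^*_{ij}=\lambda\circ G_{ij}$.

*Step (a): Lipschitz bounds.* Each $X_{ij}^*$ is $B_1$-Lipschitz, with $B_1=C_\alpha(1+B)$. This is immediate for $\alpha=1$. For $\alpha>1$, the Taylor polynomial of degree $r$ at any point is bounded by $1+B$ on $\mathcal T$, so its derivative is bounded by $C_\alpha(1+B)$.

For $s<t$ it follows that $|\lambda(t)-\lambda(s)|\le B_1\{G_{ij}^{-1}(t)-G_{ij}^{-1}(s)\}$. Taking expectations and averaging over $j$ shows, by (2) and (3), that $\lambda$ is $B_1$-Lipschitz.

*Step (b): smoothing.* The nodes in each group are at least $c_1k_m/m$ apart and lie within $c_2(r+1)k_m/m$ of $t_s$. Their Lagrange weights at $t_s$ are therefore bounded. So $\tilde X_{ij}(t_s)$ is a linear combination of $(r+1)k_m$ observations, with weights of size $\mathcal O(1/k_m)$ that reproduce polynomials of degree $r$.

Its conditional bias is thus at most $CA_{ij}(k_m/m)^\alpha$. Its noise term is centered Gaussian with variance at most $C/k_m$. Linear interpolation adds an error of at most $CA_{ij}/m$. Using $A_{ij}\ge1$ and the usual bound for the maximum of $npm$ Gaussian variables,

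$$E\max_{i,j}\|\tilde X_{ij}/A_{ij}-X_{ij}^*\|\le C\Big\{\Big(\frac{k_m}m\Big)^\alpha+\Big(\frac{\log(npm)}{k_m}\Big)^{1/2}+\frac1m\Big\}\le C\varepsilon_m .$$

Since $\|X^*_{ij}\|=1$, dividing by $\|\tilde X_{ij}\|$ instead of $A_{ij}$ at most doubles the error. Hence $\varepsilon=\max_{i,j}\big\|\tilde X_{ij}/\|\tilde X_{ij}\|-X_{ij}^*\big\|$ satisfies $E\varepsilon\le C\varepsilon_m$.

*Step (c): the sample latent curve.* Let $\bar G=(np)^{-1}\sum_{i,j}G_{ij}^{-1}$ and $\lambda_n=\lambda\circ\bar G^{-1}$. The $np$ maps $\bar G\circ G_{ij}$ form a standardized tuple, and $X_{ij}^*=\lambda_n\circ(\bar G\circ G_{ij})$. The curve $\lambda_n$ is a warped version of $X_{11}^*\in\mathcal H(\alpha,B)$ and has $N(\lambda_n)\le N$. Theorem 2 and Jensen's inequality give

$$E\|\hat\lambda_P-\lambda_n\|\le C\min\big(N\varepsilon_m,\ \varepsilon_m^{\alpha/(\alpha+1)}\big).$$

*Step (d): sampling of subjects.* Let $\bar H=n^{-1}\sum_iH_i^{-1}$. By (2), $\bar G-\mathrm{id}=p^{-1}\sum_j(\bar H-\mathrm{id})\circ\Psi_j^{-1}$. Step (a) then gives $\|\lambda_n-\lambda\|\le B_1\|\bar H-\mathrm{id}\|$.

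Given the $H_i$, draw independent variables $U_i$ with distribution functions $H_i^{-1}$. By (3) they are unconditionally i.i.d. uniform. Their empirical distribution function $F_n$ has conditional mean $\bar H$. Jensen's inequality and the bound $P(\|F_n-\mathrm{id}\|>x)\le2e^{-2nx^2}$ of Massart (1990) yield

$$E\|\bar H-\mathrm{id}\|\le E\|F_n-\mathrm{id}\|\le\sqrt{\pi/(2n)}.$$

Combining this with Step (c) proves the theorem. □

The proof of Theorem 4 uses moment matching for Gaussian mixtures, a method found in Lepski et al. (1999) and Cai and Low (2011). Here the matched laws must live on unimodal vectors with a prescribed maximum, because warping cannot create peaks or change their heights. Call $x\in(-1,1)^K$ *peaked with height $\tau$* if $x_1<\dots<x_q=\tau>\dots>x_K$ for some $q\in\{1,\dots,K\}$.

**Lemma 3** (Hiding the height of a peak)**.** *Let $J\ge1$ and $K=J+1$. There are $c_J\in(0,1)$ and finitely supported probability measures $\nu_\tau$, $|\tau|\le c_J$, such that $\nu_\tau$ is carried by vectors peaked with height $\tau$, and its moments of total degree at most $J$ do not depend on $\tau$.*

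*Proof.* Let $v(x)\in\mathbb R^\ell$ list the monomials of degree at most $J$, including the constant. The set $U$ of vectors peaked with height $0$ contains a nonempty relatively open part of each hyperplane $\{x_q=0\}$. A polynomial that vanishes on $U$ is therefore divisible by $x_1\cdots x_K$, so it is zero if its degree is at most $J$. Hence there are $x^1,\dots,x^\ell\in U$ for which the $v(x^i)$ form a basis of $\mathbb R^\ell$.

For small $|\tau|$, the vectors $x^i+\tau\mathbf 1$ are peaked with height $\tau$, and the system

$$\sum_iw_i(\tau)\,v(x^i+\tau\mathbf 1)=\ell^{-1}\sum_iv(x^i)$$

has a unique solution. The solution is continuous in $\tau$, with $w_i(0)=1/\ell$, so it is positive for small $|\tau|$. The constant monomial shows that the weights sum to one. Let $\nu_\tau$ put mass $w_i(\tau)$ at $x^i+\tau\mathbf 1$. □

The next estimate is standard. We include its short proof.

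**Lemma 4** (Gaussian mixtures)**.** *Let $\nu,\nu'$ be probability measures on a Euclidean space, both supported in the ball of radius $R\le1$ about the origin. If their moments agree up to degree $J\ge0$, then the total variation distance between $\nu*\mathcal N(0,I)$ and $\nu'*\mathcal N(0,I)$ is at most $2R^{J+1}$.*

*Proof.* Let $f$ and $\tilde f$ be the two mixture densities, let $\phi$ be the standard normal density, and put $\chi=\nu-\nu'$. Then

$$\int\frac{(f-\tilde f)^2}{\phi}=\iint e^{\langle u,u'\rangle}\,d\chi(u)\,d\chi(u')\le4\sum_{k>J}\frac{R^{2k}}{k!}\le8R^{2J+2},$$

because the terms of order $k\le J$ in the exponential series integrate to zero. The Cauchy–Schwarz inequality finishes the proof. □

*Proof of Theorem 4.* We use Le Cam's two-point bound. If the data laws of two models are within $1/2$ in total variation, and their latent curves are at distance $D$, then every estimator has risk at least $D/4$ under one of them. It suffices to obtain the two terms of the bound separately. Constants may depend on all the fixed quantities, and $m$ is large.

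*Step (a): from random curves to models.* Consider a finitely supported law on continuous, piecewise strictly monotone curves that all have the same sequence of endpoint and turning values. Fix one such curve $f_0$. Matching corresponding monotone pieces writes each curve as $f=f_0\circ G$ with $G\in\mathcal W$. Put

$$\Gamma=E\,G^{-1},\qquad\lambda=f_0\circ\Gamma^{-1},\qquad H=\Gamma\circ G .$$

Then $f=\lambda\circ H$ and $EH^{-1}=\mathrm{id}$. With $A_{ij}=1$ and $\Psi_j=\mathrm{id}$ this is an LDM. All models below are of this form. We fix $y_*\in(1/2,1)$ sufficiently close to $1$, depending on $\alpha$ and $B$.

*Step (b): the term $n^{-1/2}$.* Let $f_0(t)=y_*+(1-y_*)t$ and $G_1(t)=(t+t^2)/2$. Take $G=G_1$ with probability $\pi$, and $G=\mathrm{id}$ otherwise. The map $\Gamma_\pi=(1-\pi)\,\mathrm{id}+\pi G_1^{-1}$ is $2$-Lipschitz, so

$$\|\Gamma_\pi^{-1}-\Gamma_{\pi'}^{-1}\|\ge\tfrac12\|\Gamma_\pi-\Gamma_{\pi'}\|=|\pi-\pi'|/16 .$$

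For $\pi=1/2$ and $\pi'=1/2+1/(4\sqrt n)$, the latent curves are thus at least $cn^{-1/2}$ apart. The $\chi^2$ divergence between the laws of the $n$ labels is at most $e^{1/4}-1$, so the data laws are within $1/2$ in total variation. Both models belong to the smooth subclass.

*Step (c): parameters.* Let $\zeta=\min\{\eta/(2\alpha),1/3\}$. Choose $J$ with $\zeta(J+1)\ge Q+1$, and take $K$, $c_J$ and $\nu_\tau$ from Lemma 3. Put $b=m^{-1/(2\alpha+1)-\zeta}$, so that $mb\to\infty$.

Through Step (f), assume $N\ge4\log^3m$. Let $M$ be the largest odd integer not exceeding $\min\{(N-2)/2,\ b^{-\alpha/(\alpha+1)}\}$. Then $M\ge\log^3m$ and $Mb\to0$. Set

$$\theta=\frac{\log^2m}{M},\qquad h=\frac{Mb^\alpha}{\log^3m},\qquad a_k=h\Big(1+\frac{c_J\theta}3\Big)^{-|k|},\qquad\tau_k=\frac1\theta\Big(\frac{a_{k-2}}{a_k}-1\Big).$$

We have $\theta\le1/\log m$, $|\tau_k|\le c_J$, and

$$\theta h=\frac{b^\alpha}{\log m},\qquad hM^\alpha\le\frac1{\log^3m},\qquad a_{M-2}\le e^{-c\log^2m}.\tag{12}$$

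For $-M\le k\le M+2$, define the zones $Z_k=[z_k,\ z_k+(K+1)b]$, where $z_k=1/2+k/(8M)$. They lie in $[3/8,3/4]$ and are separated by gaps of length at least $1/(16M)$.

*Step (d): two types of curves.* A curve of type 0 uses the zones $-M\le k\le M$. A curve of type 1 uses the zones $-M+2\le k\le M+2$. Independently for each zone used, draw $x\sim\nu_0$ for type 0 and $x\sim\nu_{\tau_k}$ for type 1. Set $x_0=x_{K+1}=-1$, and place the knots

$$\big(z_k+lb,\ \ y_*+(-1)^ka_k(1+\theta x_l)\big),\qquad l=0,\dots,K+1 .$$

Add the knots $(0,1)$, $(1/4,y_*)$ and $(1,y_*)$, and take the smooth interpolant. By (9), (12) and the choice of $y_*$, every such curve lies in $\mathcal H(\alpha,B/2)$. It is positive and has norm one.

Since $a_k(1+\theta\tau_k)=a_{k-2}$ and $M$ is odd, curves of both types start at $1$, have the turning values $y_*+(-1)^ka_k$ for $k=-M,\dots,M$, and end at $y_*$. They have $2M+2\le N$ strictly monotone pieces, so Step (a) applies.

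In model 0, every subject has type 0. In model 1, each type has probability $1/2$. Denote the two latent curves by $\lambda^{(0)}$ and $\lambda^{(1)}$.

*Step (e): separation.* Take $f_0$ of type 0, and let $u$ be its turning point in $Z_0$, so that $f_0(u)=y_*+h$. The point $G^{-1}(u)$ lies in $Z_0$ for type 0 and in $Z_2$ for type 1. In model 1, therefore, $\Gamma(u)\in\frac12(Z_0+Z_2)=Z_1$, and $\lambda^{(1)}(\Gamma(u))=y_*+h$.

In model 0, each endpoint of $Z_1$ lies on the same monotone piece of every curve and has a nonrandom value. So every $G$, and hence $\Gamma$, fixes these endpoints. It follows that $\lambda^{(0)}(Z_1)=f_0(Z_1)$, which lies below $y_*$. Thus

$$\|\lambda^{(0)}-\lambda^{(1)}\|\ge h\ge\frac{c}{\log^4m}\min\big\{Nb^\alpha,\ b^{\alpha^2/(\alpha+1)}\big\}.\tag{13}$$

*Step (f): indistinguishability.* Split the observations of one subject into the following blocks, which are independent under either type.

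1. The design points in $[0,1/4]$, together with those in the gaps between the common zones $Z_{-M+2},\dots,Z_M$. Here the means are nonrandom and are the same for both types.

2. One block for each common zone $Z_k$. The mean vector is the same affine function of $x$ for both types, so its moments agree up to degree $J$. It has at most $Cmb$ entries, each within $\theta h$ of $y_*+(-1)^ka_k$. After centering and division by $\sigma$, its Euclidean norm is at most $Cm^{1/2}b^{\alpha+1/2}\le m^{-\zeta}$. By Lemma 4, the two laws of this block are within $2m^{-Q-1}$ in total variation.

3. All remaining design points. Here every mean is within $2a_{M-2}$ of $y_*$. By (12) and Lemma 4 with $J=0$, the two laws are within $Cm^{1/2}e^{-c\log^2m}$.

There are fewer than $2M=o(m)$ common zones. The laws of one subject under the two types are therefore within $o(m^{-Q})$. Since $n\le m^Q$, the data laws of the two models are within $o(1)$.

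*Step (g): few monotone pieces.* Suppose $2\le N<4\log^3m$. Take the parameters that Step (c) assigns to $\lceil4\log^3m\rceil$, but use only the zone $Z_1$. Draw $x\sim\nu_0$ in one model and $x\sim\nu_{c_J}$ in the other. All curves now have two monotone pieces, and Step (a) applies to each model separately.

The minima of the two latent curves differ by $c_J\theta a_1\ge cb^\alpha/\log m$. So the distance between the latent curves is again at least the right side of (13). Outside $Z_1$ the means agree, and the estimate for the second kind of block in Step (f) shows that the data laws are within $o(1)$.

*Step (h): passage to smooth models.* The models in Steps (d) and (g) involve finitely many curves. For each such curve $f$, choose $\tilde f\in C^\infty(\mathcal T)$ with the same endpoint values, turning points and turning values, such that $\tilde f''\ne0$ at the turning points and $\tilde f'\ne0$ elsewhere. For small $\vartheta>0$, the curve $(1-\vartheta)f+\vartheta\tilde f$ has these same properties and lies in $\mathcal H(\alpha,B)$.

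The maps $G$ of Step (a) for the modified curves are $C^\infty$ diffeomorphisms. Away from turning points this follows from the inverse function theorem. Near a turning point with value $y$, each curve can be written as $y\pm\psi^2$ with $\psi$ smooth and $\psi'>0$. There $G=\psi_0^{-1}\circ\psi$, where $\psi_0$ belongs to the reference curve. Consequently $\Gamma$ and $H$ are $C^\infty$ diffeomorphisms, and $\lambda$ is $C^\infty$ and satisfies (L3).

As $\vartheta\to0$, the inverses of the monotone pieces converge uniformly, and hence so do the latent curves. The data laws converge in total variation. For small $\vartheta$ we therefore retain half of the separation, with total variation distance at most $1/2$.

Finally, $b^\alpha\ge m^{-\eta/2}\varepsilon_m/\log m$ for large $m$. The right side of (13) is thus at least $m^{-\eta}\min(N\varepsilon_m,\varepsilon_m^{\alpha/(\alpha+1)})$, and Le Cam's bound completes the proof. □

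*Proof of Corollary 2.* For $\alpha=2$ we have $\varepsilon_m=\{\log(npm)/m\}^{2/5}$ and $\varepsilon_m^{2/3}=\{\log(npm)/m\}^{4/15}$. The upper bounds follow from Theorem 3. For the lower bounds, apply Theorem 4 with $Q>\max(1,1/a)$, and with $\eta$ so small that $a(4/15+\eta)<1/2$, respectively $a(2/5+\eta)<1/2$. □
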